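# A Dimension-Free Penalty Approach to Local Optimality in Bilevel Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for bilevel optimization with coupled constraints usually certify stationarity of a surrogate. The BLOCC algorithm of Jiang et al. needs $\tilde O(\epsilon^{-2.5})$ gradient calls to bring the squared gradient of its penalty function below $\epsilon$, and its output may lie next to a maximizer. We give a first-order method that needs $\tilde O(\epsilon^{-15/8})$ calls and returns an exact strict local minimizer of a nearby bilevel problem. The data change by linear and constant terms of size $O(\epsilon^{1/2})$ and an upper-level quadratic term of size $O(\epsilon^{1/4})$. The numbers of variables and constraints enter the complexity only through logarithms. We assume higher-order smoothness, but neither strict complementarity nor the dual curvature condition of BLOCC. A deterministic single-loop version removes all first-order descent directions of a nearby problem in $O(\epsilon^{-1.5})$ calls.

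## 1 Introduction

Bilevel optimization (BLO) models hyperparameter selection, pricing and network design. In such tasks the upper-level decision often changes what the lower level is allowed to do. This leads to BLO with coupled constraints (CCs):

$$\min_{x\in\mathcal X}\ \phi(x):=f(x,y_g^*(x)),\qquad y_g^*(x):=\arg\min_{y\in\mathbb R^{d_y}}\{g(x,y):g^c(x,y)\le0\}.\tag{1}$$

Here $\mathcal X\subseteq\mathbb R^{d_x}$, $g$ is strongly convex in $y$, and the $d_c$ components of $g^c$ are convex in $y$. Any domain constraint on $y$ is included in $g^c$.

Jiang et al. [1] proposed BLOCC, which runs projected gradient descent on

$$F_\gamma(x):=\min_y\{f(x,y)+\gamma\,[g(x,y)-g(x,y_g^*(x))]:g^c(x,y)\le0\},\qquad\gamma\asymp\epsilon^{-1/2}.$$

Their main result makes the squared projected gradient at most $\epsilon$ in $\tilde O(\epsilon^{-2.5})$ calls. However, $\phi$ has kinks where the active set changes, and a small gradient of $F_\gamma$ does not distinguish a valley from a ridge. We therefore ask:

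*Can a first-order method certify local optimality for (1), up to a small change of the data, with fewer calls than BLOCC spends on stationarity?*

We show that it can. Let $L:=g+\langle\mu,g^c\rangle$, introduce a slack $s$, and write $u=(x,y,\mu,s)\in\mathbb R^n$. We penalize the lower-level KKT equations and keep complementarity exact:

$$\min_{u\in\mathcal U}\ P(u):=f(x,y)+\frac\gamma2\|R(u)\|^2,\qquad R(u):=\big(\nabla_yL(x,y,\mu),\ g^c(x,y)+s\big),\tag{2}$$

$$\mathcal U:=\{u:\ x\in\mathcal X,\ \mu\ge0,\ s\ge0,\ \mu_is_i=0\text{ for all }i\}.$$

To project a pair $(\mu_i,s_i)$, keep the positive part of its larger member and set the other to zero. No joint projection onto $g^c\le0$ is needed. But $\mathcal U$ has exponentially many faces, which raises a second question:

*Can negative curvature be removed without visiting the constraints one at a time?*

We answer it with a randomized proximal step that fixes many constraints at once.

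### 1.1 Main contributions

**C1)** In Section 2, we show that approximate optimality conditions for (2) give exact optimality for a nearby instance of (1).

**C2)** In Sections 3.1 and 3.2, we develop CPF, a **C**omplementarity **P**enalty method with **F**reezing. Our main result, Theorem 4, gives local optimality in $\tilde O(\epsilon^{-15/8})$ calls, with polylogarithmic dependence on $n$.

**C3)** In Section 3.3, we relate the guarantee to the criterion of [1] and to local minimizers of the unperturbed problem. We also treat lower levels with no constraint qualification.

| Method | Guarantee | Complexity |
|---|---|---|
| BLOCC [1] | stationarity of $F_\gamma$ | $\tilde O(\epsilon^{-2.5})$ |
| PBGD-BLOCC [2] | the same, with $F_\gamma$ being $O(1)$-smooth | $\tilde O(\epsilon^{-2})$ |
| Shen et al. [3] | lifted KKT point, convex lower level | $\tilde O(\epsilon^{-2})$ |
| Bai et al. [4] | M-stationary limit points | asymptotic |
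| **CPF, single loop** | no descent direction, nearby problem | $O(\epsilon^{-1.5})$ |
| **CPF** | strict local minimizer, nearby problem | $\tilde O(\epsilon^{-1.875})$ |

Table 1: Methods for nonlinear CCs, with first-order residuals of size $\sqrt\epsilon$. The assumptions differ between rows.

### 1.2 Related works

**BLO with constraints.** For affine constraints, $\tilde O(\epsilon^{-1.5})$ is obtained in [1, 5], and [6] studies Goldstein stationarity. The bounds in [2], including $\tilde O(\epsilon^{-1})$ for affine constraints, use a smoothness constant independent of $\gamma$. The example in Section 2.1 shows that our assumptions do not provide one. The rate in [3] improves under additional strong convexity or concavity. None of these criteria excludes maximizers.

**Complementarity constraints.** The idea of keeping complementarity exact comes from augmented Lagrangian methods [7, 8]. Bai, Zeng and Zhang [4] apply it to BLO, and theirs is the closest precedent for (2). First-order complexity for complementarity constraints is studied in [9]. Corollary 1 follows the limit arguments of Scholtes [10] and the genericity theory of [11].

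**Escaping saddle points.** Second-order guarantees are known for unconstrained lower levels under third-order smoothness [12, 13]. For single-level problems with linear constraints, SNAP [14] alternates gradient steps with curvature steps on the active face. We borrow this alternation, but avoid its factor equal to the smaller of the dimension and the number of constraints. Projecting a Gaussian vector to fix many coordinates is an idea from discrepancy theory [15]. Analyzing such projections by Stein's identity is standard in shape-restricted regression [16].

## 2 Complementarity-Preserving Penalty Reformulation

### 2.1 The challenges in reaching local optimality

The *first challenge* is that $F_\gamma$ turns concave kinks into stationary points. Take $\mathcal X=[-1,1]$, $f=-y$, $g=\frac12(y-x)^2$ and $g^c=-x-y$. Then $\phi(x)=-|x|$, while

$$F_\gamma(x)=-x-\tfrac1{2\gamma}-2\gamma x^2\qquad\text{on }[-\tfrac1{2\gamma},0].$$

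So $F_\gamma'$ vanishes at $-1/(4\gamma)$, and these points converge to the global maximizer of $\phi$. A related example appears in [4].

The *second challenge* is that a step along negative curvature can hit a constraint before making any progress. Fixing that constraint and repeating may take $d_c$ eigenvector computations. Rounding all nearly active constraints is also unsafe, because it can place the iterate on a concave kink.

### 2.2 The residual-based penalty reformulation

All norms are Euclidean norms or the induced operator norms.

**Assumption 1 (Lipschitz continuity).** The following maps are $l$-Lipschitz:

- (a) $f,\ \nabla f,\ \nabla g,\ g^c,\ \nabla g^c$;
- (b) $\nabla^2g,\ \nabla^2g^c$;
- (c) $\nabla^2f,\ \nabla^3g,\ \nabla^3g^c$.

**Assumption 2 (Convexity in $y$).** For $x\in\mathcal X$, $g(x,\cdot)$ is $\alpha$-strongly convex and each $g_i^c(x,\cdot)$ is convex.

**Assumption 3 (Domain).** The set $\mathcal X$ is closed and convex, and the lower level is feasible on $\mathcal X$. The initial point $x_0\in\mathcal X$ satisfies $\phi(x_0)-\inf\phi\le\Delta$.

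**Assumption 4 (Constraint qualification).** There are $\sigma,\tau,B>0$ with the following properties for every $x\in\mathcal X$. Whenever an index set $I$ has $\|g_I^c(x,y_g^*(x))\|\le\tau$, the matrix $\nabla_yg_I^c(x,y_g^*(x))$ has independent rows and singular values at least $\sigma$. The multiplier satisfies $\|\mu_g^*(x)\|\le B$.

For compact $\mathcal X$, Assumption 4 follows by continuity from the linear independence constraint qualification (LICQ) used in [1]. Assumption 1(b,c) is additional to [1], while its Assumption 5 on dual curvature is dropped.

Below, $C$ and $c$ are positive constants that may change between lines. Both $C$ and $1/c$ are bounded by polynomials in $l,1/\alpha,1/\sigma,1/\tau,B,\Delta$. We always take $\gamma$ larger than such a constant, and $0<\epsilon\le1$.

The nearby problems are

$$y_{p,q}(x):=\arg\min_y\{g(x,y)-\langle p,y\rangle:g^c(x,y)\le q\},$$

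$$\phi_{e,p,q}(x):=f(x,y_{p,q}(x))-\langle e,(x,y_{p,q}(x))\rangle.$$

**Lemma 1 (Stability).** *Suppose Assumptions 1(a) and 2–4 hold. There is a constant $r_0>0$ such that, for $\|(p,q)\|\le r_0$ and $0\le t\le r_0$, the problem*

$$\min_y\{g+tf-\langle p,y\rangle:g^c\le q\}\tag{3}$$

*is feasible and satisfies Assumptions 2 and 4 with constants $\alpha/2,\sigma/2,\tau/2,B+1$. Its unique KKT pair is $C$-Lipschitz in $x$ and lies within $C(\|(p,q)\|+t)$ of $(y_g^*,\mu_g^*)$. The extragradient method converges to this pair with linear rate $1-c$.*

This is a quantitative form of classical results [17, 18], proved in Appendix B.1.

For $u\in\mathcal U$, let $\mathcal N(u)$ be the cone of vectors $(\zeta_x,0,a,b)$ such that $\langle\zeta_x,x'-x\rangle\ge0$ for all $x'\in\mathcal X$ and

$$a_i=0\ \text{ if }\mu_i>0,\qquad b_i=0\ \text{ if }s_i>0,\qquad a_i,b_i\ge0\ \text{ if }\mu_i=s_i=0.$$

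If a differentiable function is minimized over $\mathcal U$ at $u$, its gradient there lies in $\mathcal N(u)$. We call $u$ *$\delta$-critical* if $\|R(u)\|\le r_0$ and $\operatorname{dist}(\nabla P(u),\mathcal N(u))\le\delta$.

A *box* is a product of closed, possibly unbounded intervals. When $\mathcal X$ is a box, we distinguish two kinds of coordinates:

- The *free* coordinates $F(u)$ are the entries of $y$, the entries of $x$ interior to their intervals, and the positive entries of $\mu$ and $s$.
- The *bound* coordinates are the other entries of $x$ and both members of every zero pair.

Finally, let $J=\nabla R$, $\mathcal L(u,\lambda)=f+\langle\lambda,R(u)\rangle$, $W=\nabla^2_{uu}\mathcal L$ and $\lambda(u)=\gamma R(u)$.

**Theorem 1 (Certificate).** *Suppose Assumptions 1(a,b) and 2–4 hold. Let $\hat u$ be $\delta$-critical with $0<\delta\le3$, and set $(p,q)=R(\hat u)$. Then $\hat y=y_{p,q}(\hat x)$, and there is a vector $e$ with*

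$$\|e\|\le C\delta,\qquad\|(p,q)\|+\|\hat y-y_g^*(\hat x)\|\le C/\gamma\tag{4}$$

*for which the following statements hold.*

1. *For all $x\in\mathcal X$ near $\hat x$, $\ \phi_{e,p,q}(x)\ge\phi_{e,p,q}(\hat x)-C\|x-\hat x\|^2$.*
2. *Suppose also that Assumption 1(c) holds, $\mathcal X$ is a box and $\delta/3\le\theta\le1$. Suppose that, for given constants $c_1,C_1>0$, every positive entry of $(\hat\mu,\hat s)$ is at least $c_1\delta/(\gamma\sqrt n)$, and*
$$W(\hat u,\lambda(\hat u))+2\gamma J(\hat u)^\top J(\hat u)\succeq-C_1\theta I\quad\text{on the coordinates }F(\hat u).\tag{5}$$
*Then, for $x\in\mathcal X$ with $\|x-\hat x\|\le c\delta/(\gamma\sqrt n)$,*
$$\phi_{e,p,q}(x)\ge\phi_{e,p,q}(\hat x)-C\theta\|x-\hat x\|^2.\tag{6}$$

The proof is in Appendix B.2. Part 1 says that no feasible direction has a negative directional derivative, that is, $\hat x$ is B-stationary. Part 2 says that $\hat x$ is a strict local minimizer once $2C\theta\|x-\hat x\|^2$ is added to the upper level.

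### 2.3 Smoothness of the penalty reformulation

An *oracle call* returns $\nabla f$, $g^c$ and $\nabla_{x,y}L$ at one point, as in an iteration of BLOCC. Define

$$\mathcal G:=\{u\in\mathcal U:\|R(u)\|\le r_0,\ P(u)\le\phi(x_0)+2\}.$$

**Lemma 2.** *Suppose Assumptions 1(a,b) and 2–4 hold, and let $u\in\mathcal G$.*

1. *$P(u)\ge\inf\phi-C$ and $\|R(u)\|\le C\gamma^{-1/2}$.*
2. *On the unit ball around $u$, $J$ is bounded by $C$ and $C$-Lipschitz, and $\nabla P$ is $l_P$-Lipschitz with $l_P=C\gamma$. There, $O(1)$ calls give $\nabla P$ to any prescribed accuracy.*
3. *Under Assumption 1(c), $O(1)$ calls likewise give products with $\nabla^2P$, and $W$ is $C$-Lipschitz on this ball for $\|\lambda\|\le C$.*

The proof is in Appendix B.3.

## 3 Main Results

We first present the algorithm and its single-loop version, and then the subroutine that yields local optimality.

### 3.1 CPF algorithm

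Let $\eta=1/(2l_P)$, and let $\hat\nabla$ approximate $\nabla P(u)$ within $\sqrt\epsilon/8$. The basic update is

$$u^+\in\operatorname{Proj}_{\mathcal U}(u-\eta\hat\nabla).\tag{7}$$

We call $u$ *stalled* if $\|u^+-u\|<\eta\sqrt\epsilon$.

When $\mathcal X$ is a box, let $Q_u(v)=\langle\nabla P(u),v\rangle+\frac12v^\top\nabla^2P(u)v$. Let $\mathcal B_u$ be the box of vectors $v$ supported on $F(u)$ with $u+v\in\mathcal U$.

> **Algorithm 1: CPF**
>
> 1. Compute $(y,\mu)$ within $1/\gamma$ of the KKT pair at $x_0$ by extragradient. Set $m=\mu+g^c(x_0,y)$ and $u=(x_0,y,m_+,m_-)$, where $m_\pm=\max\{\pm m,0\}$.
> 2. While $u$ is not stalled, set $u\leftarrow u^+$. *The single-loop version then returns $u^+$.*
> 3. Obtain $v$ from Freeze$(Q_u,\mathcal B_u)$ and set $u\leftarrow u+v$.
> 4. If Freeze reported "descent", or $u$ is not stalled, go to Step 2.
> 5. Replace $x_j$ by $x_j^+$ whenever $x_j^+$ is an endpoint. In each pair $(\mu_i,s_i)$, if the same member is positive in $u$ and $u^+$, add $\eta\sqrt{\epsilon/n}$ to it. Otherwise set the pair to zero. Return the result.

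**Theorem 2.** *Suppose Assumptions 1(a,b) and 2–4 hold. After initialization, the single-loop version returns a $2\sqrt\epsilon$-critical point in $O(\gamma/\epsilon)$ calls. Hence (4) and part 1 of Theorem 1 hold with $\delta=2\sqrt\epsilon$.*

The proof is in Appendix C.1. With $\gamma\asymp\epsilon^{-1/2}$, the cost is $O(\epsilon^{-1.5})$.

### 3.2 Freeze solver for the curvature condition

Consider $Q(v)=\langle\nabla Q(0),v\rangle+\frac12v^\top Hv$ on a box $\mathcal B\ni0$, where $-\ell I\preceq H\preceq l_PI$ and $0<\theta\le\ell\le l_P$. Let $F=F(v)$ be the coordinates of $v$ that are interior to their intervals. For a level $\rho>0$, put

$$A=I+H_{FF}/\rho,\qquad G=A^{-1},\qquad Z(v)=\operatorname{tr}G^{2k},\qquad k=\lceil8\ln(3n)\rceil.$$

The trace $Z$ measures the negative curvature remaining on the face, and is zero if $F$ is empty. We estimate it by an average $\hat Z$ of samples $\|G^k\xi\|^2$ with $\xi$ standard Gaussian.

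Given a budget $E>0$, set $\Lambda=10^6+2k\lceil\log_2(\ell/\theta)\rceil$ and $E_0=E/\Lambda$.

> **Algorithm 2: Freeze$(Q,\mathcal B)$**
>
> 1. Set $v=0$ and $\rho=2\ell$.
> 2. If $\rho\le2\theta$, return $v$ and "convex". Otherwise compute $\hat Z(v)$.
> 3. If $\hat Z(v)\le\frac12(4/3)^{2k}$, halve $\rho$ and go to Step 2.
> 4. Draw $\xi\sim N(0,I_F)$ and set $w=\kappa G^k\xi$, where $\kappa^2=E_0/(\rho\hat Z(v))$. Compute
> $$h=\arg\min\big\{Q(v+h)+\tfrac\rho2\|h\|^2-\rho\langle Aw,h\rangle:\ v+h\in\mathcal B,\ \operatorname{supp}h\subseteq F\big\}.$$
> 5. Compute $\hat Z(v+h)$ and $\Delta Q=Q(v+h)-Q(v)$. Go back to Step 4 unless
> $$\Delta Q\le E_0\Big(1-\frac{\hat Z(v+h)}{\hat Z(v)}-\frac1{50}\Big)\quad\text{and}\quad\Delta Q+\frac\rho2\|h\|^2\le E.\tag{8}$$
> 6. If $Q$ reaches $-E$ on $[v,v+h]$, return the first such point and "descent". Otherwise set $v\leftarrow v+h$, keep its estimate, and go to Step 3.

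If the box does not obstruct the noise $w$, the step follows negative curvature and lowers $Q$. If it does, the constraints that become active lower $Z$. Gaussian integration by parts balances the two effects, however many constraints are involved.

**Theorem 3.** *With probability at least $1-\beta$, Freeze uses $\tilde O(\sqrt{l_P/\theta})$ sufficiently accurate products with $H$ and returns $v\in\mathcal B$ with*

$$v^\top(H+2\ell I)v\le C\ell\Lambda^2E/\theta.\tag{9}$$

*If it reports "descent", then $Q(v)\le-E/2$. If it reports "convex", then $Q(v)\le2E$ and $H_{F(v)F(v)}\succeq-\theta I$.*

The proof, including the treatment of inexact solves, is in Appendix C.2. Here $\tilde O$ hides powers of logarithms of $n$, $1/\beta$ and the numerical parameters.

**Theorem 4 (Main result).** *Suppose Assumptions 1–4 hold, $\mathcal X$ is a box and $\sqrt\epsilon\le\theta\le1$. Run CPF with a sufficiently large constant $\ell$ and with $E=c_*\min\{\epsilon,\theta^3\Lambda^{-6}\}/\gamma$ for a sufficiently small constant $c_*$. With probability at least $1-\beta$, it stops after*

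$$\tilde O\big(\gamma^{3/2}\theta^{-1/2}(\epsilon^{-1}+\theta^{-3})\big)$$

*oracle calls, and its output is $\delta$-critical and satisfies (4)–(6) with $\delta=3\sqrt\epsilon$.*

The proof is in Appendix C.3. As in [1], choosing $\gamma\asymp\epsilon^{-1/2}$ gives $\|\hat y-y_g^*(\hat x)\|^2=O(\epsilon)$. The customary curvature tolerance is the square root of the gradient tolerance, so $\theta=\epsilon^{1/4}$. The overall complexity is then

$$\tilde O(\epsilon^{-3/4}\cdot\epsilon^{-1/8}\cdot\epsilon^{-1})=\tilde O(\epsilon^{-15/8}).$$

### 3.3 Consequences and special cases

The following results are proved in Appendix D. We first compare with the criterion of [1].

**Proposition 1.**

1. *Under Assumptions 1(a) and 2–4, BLOCC with an extragradient inner solver meets its own criterion in $\tilde O(\gamma/\epsilon)$ calls.*
2. *For $\hat u$ as in Theorem 1, there is a lower-level shift $(p',q')$ of norm $O(1/\gamma)$ for which the projected gradient of $F_\gamma$ at $\hat x$ has norm $O(\delta+1/\gamma)$.*

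Thus our certificate implies that of [1], up to a shift of the data. The converse fails in the example of Section 2.1: when $\|e\|<1/2$, every interior point has a descent direction for $\phi_{e,p,q}$.

Next we return to the unperturbed problem. Call (1) *nondegenerate* if two conditions hold at every solution $(u,\lambda)$, $u\in\mathcal U$, of

$$R(u)=0,\qquad\nabla_F\mathcal L(u,\lambda)=0,\qquad F=F(u).\tag{10}$$

The Jacobian of (10) in $(u_F,\lambda)$ must be nonsingular, and $\partial_i\mathcal L$ must be nonzero for every bound coordinate $i$.

**Corollary 1.** *In Theorem 4, let $\mathcal X$ be compact, $\gamma\asymp\epsilon^{-1/2}$ and $\theta=\epsilon^{1/4}$. If (1) is nondegenerate, then for small $\epsilon$ every successful run ends within $O(\sqrt\epsilon)$ of a strict local minimizer of $\phi$ itself, with instance-dependent constants. For $C^\infty$ data, almost every shift $(e,p,q)$ of norm below $r_0$ gives a nondegenerate instance.*

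Finally, suppose the lower level is merely convex, with no constraint qualification. For $0<\nu\le1$, replace it by

$$\min_{y,r}\big\{g(x,y)+\tfrac\nu2\|y\|^2+\tfrac12\|r\|^2:\ g^c(x,y)\le\nu r\big\}.\tag{11}$$

Setting $\nu=0$ recovers the original lower level.

**Corollary 2.** *Suppose Assumption 1 holds, $\mathcal X$ is a box, $f,g\ge0$, and $g,g^c$ are convex in $y$. Suppose each $x\in\mathcal X$ has a lower-level solution $\bar y$ with $\|\bar y\|\le D$ and $g(x,\bar y)\le D$. Then, with probability at least $1-\beta$, CPF finds a strict local minimizer of the problem with lower level (11), perturbed as in Theorem 1 by terms of size at most $\nu$. The number of calls is polynomial in $1/\nu$, $l$, $D$, $f(x_0,0)$ and $\log(n/\beta)$.*

## 4 Conclusions and Future Work

For BLO with nonlinear CCs, local optimality for a nearby problem can be certified in $\tilde O(\epsilon^{-15/8})$ gradient calls, with polylogarithmic dependence on the problem size. The result needs higher-order smoothness and a box $\mathcal X$. The perturbation depends on the output, and the radius in (6) scales as $n^{-1/2}$. We prove no lower bound, and leave open whether $15/8$ can be reduced to $3/2$.

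## A Preliminaries

We use four known facts.

**(F1) Korpelevich's inequality** (see [18]). Let $T$ be monotone and $l_T$-Lipschitz on a closed convex set, and let $w^*$ solve its variational inequality. Put $\bar w=\operatorname{Proj}(w-Tw/(2l_T))$ and $w^+=\operatorname{Proj}(w-T\bar w/(2l_T))$. Then $\|w^+-w^*\|^2\le\|w-w^*\|^2-\frac34\|w-\bar w\|^2$.

**(F2) Stein's identity.** If $w\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $h$ is Lipschitz, then $\mathbb E\langle w,h(w)\rangle=\mathbb E\operatorname{tr}(\Sigma\nabla h(w))$.

**(F3) Trace estimation** [19]. For $M\succeq0$, the average of $O(t^{-2}\ln(2/\beta))$ Gaussian samples $\xi^\top M\xi$ lies in $(1\pm t)\operatorname{tr}M$ with probability at least $1-\beta$.

**(F4) Inexact acceleration** [20, Proposition 4]. Consider an $a$-strongly convex function with condition number $K$ on a closed convex set. After $j$ accelerated projected gradient steps with gradient errors at most $\omega$, the optimality gap is at most $4(1-K^{-1/2})^j$ times the initial gap, plus $O(K\omega^2/a)$.

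## B Analysis of the Penalty Reformulation

### B.1 Proof of Lemma 1

*An error bound.* Fix $x$, with KKT pair $(y^*,\mu^*)$, and let $\mathcal M=\{\mu\ge0:\|\mu\|\le B+1\}$. Suppose $\mu\in\mathcal M$, $p=\nabla_yL(x,y,\mu)$ and $\langle g^c(x,y)-q,\mu-\mu^*\rangle\ge0$. We claim that

$$\|y-y^*\|+\|\mu-\mu^*\|\le C\|(p,q)\|.\tag{12}$$

Write $\nu=\mu-\mu^*$, $s^*=-g^c(x,y^*)$ and $N=\nabla_yg^c(x,y^*)$. Add the strong convexity inequalities for $L(x,\cdot,\mu)$ at $y$ and for $L(x,\cdot,\mu^*)$ at $y^*$. This gives

$$\alpha\|y-y^*\|^2+\langle\mu,s^*\rangle\le\|p\|\|y-y^*\|+\|q\|\|\nu\|.\tag{13}$$

If $\nu=0$, this proves (12). Otherwise let $I=\{i:s_i^*\|\nu\|\le\tau|\nu_i|\}$, so that $\|s_I^*\|\le\tau$. Outside $I$ we have $s_i^*>0$, hence $\nu_i=\mu_i\ge0$. Therefore

$$\|\nu_{I^c}\|^2\le\tau^{-1}\|\nu\|\langle\mu,s^*\rangle,\qquad\sigma\|\nu_I\|\le\|N^\top\nu\|+l\|\nu_{I^c}\|.$$

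Also $\|\nu\|\le2B+1$, and $N^\top\nu=\nabla_yL(x,y^*,\mu)$ has norm at most $\|p\|+C\|y-y^*\|$. Combining these bounds with (13),

$$\|y-y^*\|^2+\|\nu\|^2\le C\big(\|p\|^2+\|p\|\|y-y^*\|+\|q\|\|\nu\|\big).$$

Young's inequality yields (12).

*Perturbation.* For small $r_0$, the Lagrangian of (3) is $\alpha/2$-strongly convex in $y$, so it has a saddle point on $\mathbb R^{d_y}\times\mathcal M$. By (12), applied with $p-t\nabla_yf$, this point is within $C(\|(p,q)\|+t)$ of $(y^*,\mu^*)$.

Take $r_0$ small enough that the multiplier moves by less than $1$, the slack by at most $\tau/2$, and $N$ by at most $\sigma/2$. Then the norm constraint in $\mathcal M$ is inactive, so the saddle point is a KKT pair of (3). Assumption 4 holds with the stated constants. In particular the pair is unique, and (12) applies to (3) as well, with $B+1$ in place of $B$.

The pair at $x'$ satisfies the hypothesis of (12) at $x$ with residual $O(\|x-x'\|)$. This proves Lipschitz continuity.

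*Extragradient.* Apply (F1) to $T=(\nabla_yL,-g^c)$ on $\mathbb R^{d_y}\times\mathcal M$, or to its analogue for (3). The vector $2l_T(w-\bar w)-Tw+T\bar w$ equals $T\bar w$ plus a normal vector at $\bar w$. Writing it as $(p,-q)$, we obtain $\|\bar w-w^*\|\le C\|w-\bar w\|$ from (12). Hence $\|w-w^*\|\le C\|w-\bar w\|$, and (F1) is a contraction. ∎

### B.2 Proof of Theorem 1

The equation $R(\hat u)=(p,q)$ with $\hat u\in\mathcal U$ is the KKT system of the shifted lower level. Thus $\hat y=y_{p,q}(\hat x)$. Let $I=\{i:\hat s_i=0\}$, $N=\nabla_yg^c(\hat x,\hat y)$ and $M=\nabla^2_{yy}L(\hat x,\hat y,\hat\mu)$. By Lemma 1, $N_I$ has independent rows and singular values at least $\sigma/2$, and the spectrum of $M$ lies in $[\alpha,C]$.

*Bounded multipliers.* With $\lambda(\hat u)=(d,b)$,

$$\nabla_yP=\nabla_yf+Md+N^\top b,\qquad\nabla_\mu P=Nd,\qquad\nabla_sP=b.$$

Choose $\zeta=(\zeta_x,0,\bar a,\bar b)\in\mathcal N(\hat u)$ within $\delta$ of $\nabla P$. Then $\|Md+N^\top\bar b\|\le C$. Since $\bar b$ is supported on $I$, this gives $\|\bar b\|\le C(1+\|d\|)$.

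The sign conditions imply $\langle\bar a,\bar b\rangle\ge0$, so $\langle Nd,\bar b\rangle\ge-\delta\|\bar b\|$. Taking the inner product of $Md+N^\top\bar b$ with $d$ now gives $\alpha\|d\|^2\le C(1+\|d\|)$. Thus $\|\lambda(\hat u)\|\le C$. With Lemma 1, this proves the second bound in (4).

*Exact multipliers.* For part 2, first move each bound entry of $\zeta$ by $\iota=\delta/\sqrt n$ in its permitted direction. Then $\zeta$ is still within $2\delta$ of $\nabla P$.

Choose $\tilde d$ with $N_I\tilde d=\bar a_I$ and $\|\tilde d-d\|\le4\delta/\sigma$. Put

$$\tilde\lambda=(\tilde d,\bar b),\qquad e=\nabla_{x,y}\mathcal L(\hat u,\tilde\lambda)-(\zeta_x,0).$$

Then $\|e\|+\|\tilde\lambda-\lambda(\hat u)\|\le C\delta$. The vector $\nabla_u\mathcal L(\hat u,\tilde\lambda)-(e,0,0)$ agrees with $\zeta$, except possibly in the entries $\mu_i$ with $i\notin I$.

*Part 1.* Let $u(x)\in\mathcal U$ solve $R=(p,q)$ at $x$, and set $h=u(x)-\hat u$. Lemma 1 gives $\|h\|\le C\|x-\hat x\|$. Suppose $\|h\|$ is below $1$ and below every positive entry of $(\hat\mu,\hat s)$. These entries then stay positive, so their partners stay zero and $\langle\zeta,h\rangle\ge0$. Since $R(u(x))=R(\hat u)$,

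$$\phi_{e,p,q}(x)-\phi_{e,p,q}(\hat x)=\mathcal L(\hat u+h,\tilde\lambda)-\mathcal L(\hat u,\tilde\lambda)-\langle(e,0,0),h\rangle=\langle\zeta,h\rangle+O(\|h\|^2).$$

*Part 2.* The remainder is now $\frac12h^\top W(\hat u,\tilde\lambda)h+O(\|h\|^3)$. Let $h_0$ be the part of $h$ outside $F(\hat u)$. It is supported on bound coordinates, so $\langle\zeta,h\rangle\ge\iota\|h_0\|$. Equality of the residuals gives $\|Jh\|\le C\|h\|^2$.

The matrix $W(\hat u,\tilde\lambda)+2\gamma J^\top J$ has norm at most $C\gamma$. By (5) and $\delta\le3\theta$, its free block is bounded below by $-C\theta$. Consequently

$$\phi_{e,p,q}(x)-\phi_{e,p,q}(\hat x)\ge(\iota-C\gamma\|h\|)\|h_0\|-C\big(\theta+\|h\|+\gamma\|h\|^2\big)\|h\|^2.$$

For $\|h\|\le c\iota/\gamma$, the first term is nonnegative and the last bracket is $O(\theta)$. This proves (6). ∎

### B.3 Proof of Lemma 2

Lemma 1 gives $f(x,y)\ge\phi(x)-C\|R(u)\|$ and $\|\mu\|\le B+1$. Hence

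$$\inf\phi-C+\tfrac\gamma4\|R(u)\|^2\le P(u)\le\phi(x_0)+2,$$

which proves part 1. On the unit ball around $u$, both $\mu$ and $R$ are bounded. The derivative bounds then follow from Assumption 1 and the identities

$$\nabla P=\nabla f+J^\top\lambda(u),\qquad\nabla^2P=W(u,\lambda(u))+\gamma J^\top J.$$

For $\lambda=(d,b)$, the $s$-part of $J^\top\lambda$ is $b$. Its other part is the derivative of the oracle output $(\nabla_{x,y}L,g^c)$ in the direction $(0,d,b)$. Likewise, $Jh$ and $Wh$ consist of first and second directional derivatives of oracle outputs. These derivatives are Lipschitz under the stated assumptions, so difference quotients reach any prescribed accuracy with $O(1)$ calls. ∎

## C Convergence Analysis of the Main Results

### C.1 Proof of Theorem 2

For the exact KKT pair, $(m_+,m_-)$ equals the multiplier and the slack. So the initial point has $\|R\|\le C/\gamma$ and $P\le\phi(x_0)+1$, and it lies in $\mathcal G$.

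Let $u\in\mathcal G$ and $h=u^+-u$. Comparing $u^+$ with $u$ in (7) gives $\langle\hat\nabla,h\rangle+\|h\|^2/(2\eta)\le0$. By Lemma 2, $\|h\|\le2\eta\|\hat\nabla\|\le C\gamma^{-1/2}$, so $\|R(u^+)\|\le C\gamma^{-1/2}\le r_0$. Smoothness gives

$$P(u^+)\le P(u)-\frac{\|h\|^2}{4\eta}+\frac{\sqrt\epsilon}8\|h\|.$$

If $u$ is not stalled, $P$ falls by at least $\eta\epsilon/8$ and $u^+\in\mathcal G$. By Lemma 2, this happens $O(\gamma/\epsilon)$ times.

If $u$ is stalled, optimality in (7) gives $\hat\nabla+h/\eta\in\mathcal N(u^+)$. This vector is within $(\frac18+1+\frac12)\sqrt\epsilon$ of $\nabla P(u^+)$. ∎

### C.2 Proof of Theorem 3

Assume first that all solves and values of $Q$ are exact, and that each $\hat Z$ has relative error at most $10^{-3}$.

The free set only shrinks, and we maintain $H_{FF}\succeq-\frac\rho2I$. This holds initially. When a level ends, $Z\le(4/3)^{2k}$, so $G\preceq\frac43I$ and $H_{FF}\succeq-\frac\rho4I$. This is the invariant for $\rho/2$. In particular $G\preceq2I$ throughout, and $H_{FF}\succeq-\theta I$ on the report "convex".

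**Step 1: the drift of one trial.** During a trial, the choice of $k$ gives $Z\ge\frac13(4/3)^{2k}\ge n(5/4)^{2k}$. By Hölder's inequality,

$$\mathbb E\|w\|_A^2=\kappa^2\operatorname{tr}G^{2k-1}\le\tfrac45\kappa^2Z,\qquad\mathbb E\|w\|^2=\kappa^2Z.\tag{14}$$

Comparing the minimizer $h$ with $0$ and using strong convexity,

$$\Delta Q+\tfrac\rho2\|h\|^2\le\rho\langle Aw,h\rangle-\tfrac\rho2\|h\|_A^2\le\tfrac\rho2\|w\|_A^2.\tag{15}$$

The map $w\mapsto h$ is a translation followed by an $A$-projection onto a box. It is therefore piecewise affine and nonexpansive in $\|\cdot\|_A$.

Let $G_+$ be the inverse of the block of $A$ on $F(v+h)$, padded with zeros, and let $Z_+=\operatorname{tr}G_+^{2k}$. The optimality equations on these coordinates show that $\nabla h=G_+A$ almost everywhere.

The matrix $\Pi=A^{1/2}G_+A^{1/2}$ is an orthogonal projector. Jensen's inequality, applied in an eigenbasis of $\Pi G\Pi$ on the range of $\Pi$, gives

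$$Z_+=\operatorname{tr}(\Pi G\Pi)^{2k}\le\operatorname{tr}(\Pi G^{2k})=\operatorname{tr}(G_+G^{2k-1})\le Z.\tag{16}$$

By (F2) and (16), $\mathbb E\langle w,h\rangle=\kappa^2\,\mathbb E\operatorname{tr}(G_+G^{2k-1})\ge\kappa^2\mathbb EZ_+$. Since $\|h\|^2\ge2\langle w,h\rangle-\|w\|^2$,

$$\mathbb E\|h\|^2\ge\kappa^2(2\mathbb EZ_+-Z).\tag{17}$$

Put $E_1=\rho\kappa^2Z$, so that $|E_1/E_0-1|\le0.002$, and define

$$S=\frac{\rho\|w\|_A^2}{E_1},\qquad D=\frac{\rho\|h\|^2}{E_1},\qquad Y=\frac{S-D}2+\frac{Z_+}Z-1.$$

When (14) and (17) are inserted, the terms in $\mathbb EZ_+$ cancel, leaving $\mathbb EY\le-1/10$.

**Step 2: acceptance has constant probability.** We have $\mathbb ES\le4/5$. Since $S$ is a nonnegative Gaussian quadratic form, $\mathbb ES^2\le3(\mathbb ES)^2\le2$. Let $D_0$ be the value of $D$ at $w=0$. Nonexpansiveness and $A\succeq\frac12I$ give $|\sqrt D-\sqrt{D_0}|\le\sqrt{2S}$.

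If $D_0\ge16$, then $Y\le-1$ whenever $S\le2$, which has probability at least $3/5$. If $D_0<16$, then $-Y\le17+2S$, and $\mathbb E(17+2S)^2<400$. Cauchy–Schwarz gives

$$\tfrac1{10}\le\mathbb E[-Y]\le\tfrac1{20}+20\sqrt{\Pr(Y\le-1/20)}.$$

In both cases $\Pr(Y\le-1/20)\ge400^{-2}$. Markov's inequality gives $\Pr(S>E/E_1)\le10^{-6}$. So with probability at least $5\cdot10^{-6}$, both $Y\le-1/20$ and $S\le E/E_1$. On this event, (15) yields

$$\Delta Q\le E_1\Big(1-\frac{Z_+}Z-\frac1{20}\Big)\le E_0\Big(1-\frac{\hat Z(v+h)}{\hat Z(v)}-0.045\Big),\qquad\Delta Q+\frac\rho2\|h\|^2\le\frac E2.$$

Thus (8) holds, with margins $E_0/40$ and $E/2$.

**Step 3: few steps are accepted.** In one level, $\hat Z$ starts below $1.001\,n2^{2k}$ and exceeds $\frac12(4/3)^{2k}$ before every trial. Use $1-t\le-\ln t$ for all accepted steps except the last. This gives

$$\sum\Big(1-\frac{\hat Z(v+h)}{\hat Z(v)}\Big)\le1+\ln\big(3n(3/2)^{2k}\big)\le2k.$$

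There are $\lceil\log_2(\ell/\theta)\rceil$ levels. After $j$ accepted steps in total, (8) therefore implies $Q\le E_0(\Lambda-j/50)$. Hence $Q\le E$ at every iterate, and at most $100\Lambda+1$ steps are accepted.

Along the traversed path, $Q\ge-E$. The second test in (8) also holds for a shortened final segment, because its left side is convex in $h$ and vanishes at $0$. Every traversed segment thus satisfies

$$\tfrac\rho2\|h\|^2\le3E,\qquad h^\top Hh=4\big[Q(v)+Q(v+h)-2Q(v+h/2)\big]\le16E.$$

Since $\rho>2\theta$, we get $h^\top(H+2\ell I)h\le22\ell E/\theta$. The triangle inequality proves (9).

**Step 4: cost and inexactness.** By Steps 2 and 3, $O(\Lambda+\ln(1/\beta))$ trials suffice with probability $1-\beta/3$. By (F3) and a union bound, logarithmically many samples per estimate give relative sampling error at most $5\cdot10^{-4}$ in all estimates, with probability $1-\beta/3$. With the same probability, all Gaussian draws have polynomially bounded norm.

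Each $A$ has condition number $O(l_P/\theta)$, and $\|G^k\|\le2^k$. By (F4), the vectors $G^k\xi$ and $h$ can be computed within $\omega$ using $\tilde O(\sqrt{l_P/\theta})$ approximate products, provided $\ln(1/\omega)$ is polylogarithmic.

After computing $h$, move each coordinate of $v+h$ that is within $\omega$ of an endpoint onto its nearest endpoint. This changes $h$ by at most $\sqrt n\,\omega$. The resulting free set is contained in the exact one, so by (16) the rounding cannot increase $Z_+$.

Every nonzero $Z$ is at least $(1+l_P/\theta)^{-2k}$. Hence a polylogarithmic $\ln(1/\omega)$ keeps the relative trace errors below $10^{-3}$ and the error in each increment of $Q$ below $10^{-4}E_0$. The margins in Step 2 absorb these errors. In Step 3 they total less than $E/50$, which the bounds $-E/2$, $2E$ and (9) allow. ∎

### C.3 Proof of Theorem 4

Let $u\in\mathcal G$ be the stalled point at which Freeze is called. Appendix C.1 and Theorem 1 give $\|\lambda(u^+)\|\le C$. Since $\|u-u^+\|\le\eta$, also $\|\lambda(u)\|\le C$. Choose the constant $\ell\ge1$ to bound $\|W(u,\lambda(u))\|$.

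Then $H=\nabla^2P(u)$ satisfies $H\succeq-\ell I$ and $H+2\ell I\succeq I+\gamma J^\top J$. By (9) and the choice of $E$,

$$\|v\|^2+\gamma\|Jv\|^2\le t^2:=C\Lambda^2E/\theta,\qquad\sqrt\gamma\,t\le C\sqrt{c_*}\,\theta/\Lambda^2.\tag{18}$$

*Model error.* With $\lambda=\lambda(u)$, we have the identity

$$P(u+v)-P(u)=\mathcal L(u+v,\lambda)-\mathcal L(u,\lambda)+\tfrac\gamma2\|R(u+v)-R(u)\|^2.$$

Moreover, $R(u+v)-R(u)=Jv+O(t^2)$. For small $c_*$, (18) therefore gives

$$|P(u+v)-P(u)-Q_u(v)|\le C(t^3+\sqrt\gamma\,t^3+\gamma t^4)\le C\sqrt{c_*}\,E\le E/4,$$

$$\|\lambda(u+v)-\lambda(u)\|\le\sqrt\gamma\,t+C\gamma t^2\le C\theta.\tag{19}$$

In particular, $\|R(u+v)\|\le C/\gamma\le r_0$.

*Counting calls.* A report "descent" lowers $P$ by at least $E/4$. A report "convex" raises it by at most $3E$. Unless the algorithm then stops, a gradient step follows and lowers $P$ by at least $\eta\epsilon/8\ge4E$.

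So $P$ never exceeds its initial value by more than $3E\le1$, and all iterates stay in $\mathcal G$. By Lemma 2, there are $O(\gamma/\epsilon)$ gradient steps and $O(1/E)$ calls of Freeze. Give each call failure probability $c\beta E$. Theorem 3 then yields the stated complexity and probability.

*Criticality of the output.* Let $u'=u+v$ be the final stalled point, with gradient estimate $\hat\nabla$ and step $h=(u')^+-u'$. Let $(a_i,b_i)$ and $h_i$ be the parts of $\hat\nabla$ and $h$ that belong to pair $i$. We check the cases of Step 5.

- If the same member is positive before and after the step, its entry of $\hat\nabla$ has modulus $\|h_i\|/\eta$.
- Otherwise the old and new pairs have disjoint supports, so each has norm at most $\|h_i\|$. The projection rule gives $\max\{-\eta a_i,-\eta b_i\}\le\max\{\mu_i'-\eta a_i,\ s_i'-\eta b_i\}\le\|h_i\|$.
- If $x_j^+$ is an endpoint, then $\hat\nabla_j+h_j/\eta$ has the sign required there. Otherwise $\hat\nabla_j=-h_j/\eta$.

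Thus the output $\hat u$ satisfies $\operatorname{dist}(\hat\nabla,\mathcal N(\hat u))\le\sqrt{2\epsilon}$, $\|\hat u-u'\|\le2\eta\sqrt\epsilon$ and $F(\hat u)\subseteq F(u')$. Since $\sqrt2+\frac18+1\le3$, it is $3\sqrt\epsilon$-critical. The positive entries of $(\hat\mu,\hat s)$ are at least $\eta\sqrt{\epsilon/n}$.

*Curvature at the output.* By (18), (19) and $\sqrt\epsilon\le\theta$,

$$\|\hat u-u\|\le C\theta/\sqrt\gamma,\qquad\|\lambda(\hat u)-\lambda(u)\|\le C\theta.$$

Hence $W$ changes by at most $C\theta$, and for every vector $z$,

$$\gamma\|J(u)z\|^2\le2\gamma\|J(\hat u)z\|^2+C\theta^2\|z\|^2.$$

Freeze certified $H\succeq-\theta I$ on $F(u')$, so (5) follows. Theorem 1 completes the proof. ∎

## D Proofs for Section 3.3

### D.1 Proof of Proposition 1

*Part 1.* Let $V_t$ be the value of (3) with $p=q=0$, so that $F_\gamma=\gamma(V_{1/\gamma}-V_0)$. By [1, Lemmas 2 and 3], $\nabla V_t=t\nabla_xf+\nabla_xL$ at the KKT pair. Lemma 1 shows that $\nabla F_\gamma$ is bounded by $C$ and $C\gamma$-Lipschitz, and that $|F_\gamma-\phi|\le C/\gamma$.

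With warm starts, $O(\ln(\gamma/\epsilon))$ extragradient steps give $\nabla F_\gamma$ within $\sqrt\epsilon$. Take the stepsize $\eta'=c/\gamma$. The descent inequality in the proof of [1, Theorem 2] bounds the average squared projected gradient over $T$ steps by $4(F_\gamma(x_0)-\inf F_\gamma)/(\eta'T)+4\epsilon$. Choose $T\asymp\gamma/\epsilon$ and rescale $\epsilon$.

*Part 2.* Use the notation of Appendix B.2 and put $t=1/\gamma$. By the sign conditions, both

$$u^0=(\hat x,\ \hat y,\ \hat\mu+t\bar b_-,\ \hat s+t\bar a_+),\qquad u^1=(\hat x,\ \hat y+td,\ \hat\mu+t\bar b_+,\ \hat s+t\bar a_-)$$

lie in $\mathcal U$. Set $(p',q')=R(u^0)=O(t)$. Taylor expansion gives

$$R(u^1)+t(\nabla_yf,0)-R(u^0)=t\big(\nabla_yf+Md+N^\top\bar b,\ Nd-\bar a\big)+O(t^2)=O(t\delta+t^2).$$

Thus $u^0$ solves the shifted lower level exactly. By (12), the pair in $u^1$ is within $O(t\delta+t^2)$ of the KKT pair of (3) with parameters $(t,p',q')$. For the shifted problem, therefore,

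$$\nabla F_\gamma(\hat x)=\nabla_xf+\nabla^2_{xy}L\,d+(\nabla_xg^c)^\top\bar b+O(\delta+t)=\zeta_x+O(\delta+t).$$

Since $\operatorname{Proj}_{\mathcal X}(\hat x-\eta'\zeta_x)=\hat x$ for all $\eta'>0$, nonexpansiveness finishes the proof. ∎

### D.2 Proof of Corollary 1

Take outputs $\hat u_j$ with $\epsilon_j\to0$. They and their multipliers are bounded. Pass to a subsequence with a fixed free set $\hat F$ and a limit $(u^*,\lambda^*)$. Then $F:=F(u^*)\subseteq\hat F$, $R(u^*)=0$ and $\nabla_{\hat F}\mathcal L(u^*,\lambda^*)=0$, so (10) holds.

Nondegeneracy excludes bound coordinates of $u^*$ from $\hat F$, and complementarity excludes partners of its positive entries. Thus $\hat F=F$, and $\nabla_u\mathcal L(u^*,\lambda^*)$ lies in $\mathcal N(u^*)$ with strict signs.

Nonsingularity implies that $J_F(u^*)$ has full row rank. Each vector in its kernel is therefore a limit of vectors in $\ker J_F(\hat u_j)$. By (5), $W$ is positive semidefinite on this kernel, and nonsingularity makes it definite.

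These are the second-order sufficient conditions on each of the finitely many boxes that form $\mathcal U$ near $u^*$. By Lemma 1, $x^*$ is a strict local minimizer of $\phi$. System (10) has residual $O(\sqrt{\epsilon_j})$ at the outputs, so $\|\hat u_j-u^*\|=O(\sqrt{\epsilon_j})$. As the sequence was arbitrary, the first claim follows.

For the second claim, fix a relatively open face of $\mathcal U$. View (10) for the shifted data as a system in $(u_F,\lambda,e,p,q)$. Its derivative is onto at each zero, even after appending $\partial_i\mathcal L=0$ for one bound coordinate. Indeed, $d$ controls the $\mu$-entries by LICQ, $b$ controls the $s$-entries, $e$ controls the $(x,y)$-entries, and $(p,q)$ controls the residual.

By parametric transversality, for almost every shift the square system has only regular zeros and the overdetermined systems have none. There are finitely many such systems. ∎

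### D.3 Proof of Corollary 2

Problem (11) is $\nu$-strongly convex. Its constraint Jacobian $(\nabla_yg^c,-\nu I)$ has independent rows and singular values at least $\nu$. Comparison with $(\bar y,0)$ gives $\nu\|y\|^2+\|r\|^2\le2D+D^2$ at its solution, and the multiplier is $r/\nu$.

Assumptions 2–4 therefore hold with $\alpha=\sigma=\nu$, $\tau=1$, and with $B$ and $\Delta$ polynomial in the listed quantities. All constants in Theorem 4 are then polynomial in these quantities. Choose $1/\gamma$, $\theta$ and $\epsilon\le\theta^2$ polynomially small, so that every perturbation is at most $\nu$. ∎
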